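# FedPHM Stationarity: A Short Proof Through a Single Local Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyzing personalized federated learning with constrained private parameters requires control of client sampling, local drift, and projection. We give a short, self-contained proof of the fixed-$E$ stationarity theorem for FedPHM. Convexity reduces a communication round to a single local step, and one deterministic projection inequality produces the exact stationarity residual. The argument needs no auxiliary stochastic residual, no conversion between gradient mappings, and no cancellation between noises at different local steps. It recovers the full $O(T^{-1/2})+O(\nu_A)$ guarantee and lowers its constants from $(8,8,12,10)$ to $(4,4,6,4)$. It also weakens the step-size restriction and permits biased private gradients.

## 1 Introduction

In partially personalized federated learning, clients train common parameters while keeping others on their devices. FedPHM (Anonymous, 2027) makes this split inside a layer. The server averages basis matrices, and each client updates its own interaction matrices by projected stochastic gradient steps. The main theorem of that work, its Theorem 1, bounds a joint stationarity residual when a fraction $q$ of the clients take $E$ local steps per round.

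The difficulty is that three private gradients occur in the analysis. Smoothness involves the gradient at the start of the round. The update uses a noisy gradient at a later local state. The residual uses the exact gradient at that later state. The original argument connects them through a second, stochastic residual. Can the three be compared directly?

We show that they can, by an inequality that holds for any three vectors. Applying it at one local step at a time gives, in the original notation,

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E[\mathcal R_t^{(E)}]\le
\frac{4(\Phi^0-\Phi_\star)}{qE\eta T}
+\frac{4L_SE\eta}{q}\,\overline V
+\frac{6L_{\rm path}^2c_E\eta^2G_{\rm dir}^2}{q}
+4\nu_A .
$$

Every term is at most half of its counterpart in the original theorem. Section 4.1 proves the inequality, and Appendix A states the theorem and completes its proof.

This paper makes three contributions:

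1. We replace the stochastic residual and its conversion by a deterministic inequality with a two-line derivation.
2. We reduce a round to one local step before taking expectations, so that a single variance calculation covers minibatch noise, client sampling, and drift.
3. We obtain the original theorem with smaller constants and weaker hypotheses, proving every intermediate estimate.

## 2 Related Work

Local-SGD analyses commonly bound drift by summing bounded second moments along a local path (Stich, 2019; Yu et al., 2019). Jensen's inequality over local steps and the separation of mean and variance are also standard (see Karimireddy et al., 2020). We use all three devices.

For partial personalization, Pillutla et al. (2022) analyze simultaneous and alternating updates and introduce virtual full participation. Chen et al. (2023) sharpen the rates. These works do not assume bounded local directions, but their private variables are unconstrained, so their theorems do not cover the projected residual studied here. We use virtual paths in the same way.

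For nonconvex projected SGD, Ghadimi et al. (2016, Theorem 2 and Corollary 3) first bound a stochastic gradient mapping and then pass to the exact mapping by nonexpansiveness. Reddi et al. (2016) and Li and Li (2018) instead compare the actual step with an exact-gradient step. Zhang et al. (2025) use such a comparison in composite federated learning. Our Lemma 1 is a variant of this second idea. It allows an arbitrary linearization vector, so it handles a stale gradient and a noisy gradient together.

The only earlier proof of the FedPHM theorem that we know is the one in Anonymous (2027), which follows the first route. The model, the residual, the quantity $V_t$, and the operator bound $n\tau$ come from that paper. We reprove the operator bound where it is used.

## 3 FedPHM: Model and Update Rule

### 3.1 Shared and Private Parameters

A parameterized hypercomplex multiplication (PHM) layer (Zhang et al., 2021) has bases $S=(S_1,\dots,S_n)$. Client $k\in\{1,\dots,K\}$ holds interactions $A_k=(A_{k,1},\dots,A_{k,n})$, each of size $n\times n$, and a differentiable loss $f_k$ of the effective weight. Write $\operatorname{avg}_k=\frac1K\sum_{k=1}^K$ and $\operatorname{avg}_e=\frac1E\sum_{e=0}^{E-1}$. The objective is

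$$
\Phi(S,A)=\operatorname{avg}_kF_k(S;A_k),\qquad
F_k(S;A_k)=f_k\Big(\sum_{i=1}^nA_{k,i}\otimes S_i\Big).
$$

Private states lie in the closed convex set $\mathcal C=\mathcal C_\tau^n$ of tuples whose matrices have spectral norm at most $\tau$. Norms and inner products without subscripts are product Frobenius ones. The initial state is fixed and feasible.

### 3.2 Local Steps and Aggregation

In round $t$, every client has a virtual path $z_{k,e}=(S^t_{k,e},A^t_{k,e})$ starting at $z_{k,0}=(S^t,A_k^t)$. With shared and private stochastic gradients $g_{k,e}$ and $h_{k,e}$, it evolves by

$$
S^t_{k,e+1}=S^t_{k,e}-\eta g_{k,e},\qquad
A^t_{k,e+1}=\Pi_{\mathcal C}(A^t_{k,e}-\eta h_{k,e}),\qquad 0\le e<E.
$$

Independently of these paths and of the past, the server draws a uniform $M$-element set $\mathcal K_t$ of clients. It sets $S^{t+1}=\frac1M\sum_{k\in\mathcal K_t}S^t_{k,E}$. Selected clients set $A_k^{t+1}=A^t_{k,E}$, and the others keep $A_k^t$. As in the original analysis, clients have equal weights. Put $q=M/K$ and $\Phi^t=\Phi(S^t,A^t)$.

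### 3.3 Stationarity Residual

By translation and scaling, the map

$$
P_{k,e}(v)=\frac1\eta\big[A^t_{k,e}-\Pi_{\mathcal C}(A^t_{k,e}-\eta v)\big]
$$

is the Euclidean projection onto $(A^t_{k,e}-\mathcal C)/\eta$, a closed convex set containing $0$. The private direction and the exact gradient mapping are

$$
p_{k,e}=P_{k,e}(h_{k,e}),\qquad G_{k,e}=P_{k,e}\big(\nabla_AF_k(z_{k,e})\big).
$$

Thus $z_{k,e+1}=z_{k,e}-\eta(g_{k,e},p_{k,e})$. The residual to be bounded is

$$
\mathcal R_t^{(E)}=\|\nabla_S\Phi(S^t,A^t)\|^2+\operatorname{avg}_e\operatorname{avg}_k\|G_{k,e}\|^2. \tag{1}
$$

## 4 Why No Auxiliary Residual Is Needed

### 4.1 A Projection Inequality for Three Gradients

The only property we use of the projection $P$ onto a closed convex set $C$ is its optimality condition,

$$
\langle v-P(v),\,P(v)-w\rangle\ge0\qquad\text{for all }w\in C. \tag{2}
$$

In the next lemma, $h$, $a$, and $b$ play the roles of the noisy, exact, and round-start gradients.

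**Lemma 1.** *If $0\in C$, then for all vectors $h,a,b$,*

$$
\|P(h)\|^2-2\langle b,P(h)\rangle\le-\tfrac12\|P(a)\|^2+\|h-b\|^2+\|a-b\|^2 .
$$

*Proof.* Let $p=P(h)$ and $c=P(a)/2\in C$. By (2), $\langle h,p-c\rangle\ge\langle p,p-c\rangle$ and $\langle a,c\rangle\ge2\|c\|^2$. Since $\|x\|^2\ge2\langle x,y\rangle-\|y\|^2$ for all $x,y$,

$$
\begin{aligned}
\|h-b\|^2&\ge2\langle h-b,p-c\rangle-\|p-c\|^2\ge\|p\|^2-\|c\|^2-2\langle b,p-c\rangle,\\
\|a-b\|^2&\ge2\langle a-b,c\rangle-\|c\|^2\ge3\|c\|^2-2\langle b,c\rangle .
\end{aligned}
$$

Add the two lines. $\square$

The left side of the lemma is the expression that smoothness produces for a private step. The right side already contains the exact residual.

### 4.2 Comparison with the Original Argument

Table 1 lists the steps that are removed or replaced. Both proofs use a sampling count, an operator bound, and a path bound, since these produce the quantities $V_t$ and $c_E$ in the statement.

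*Table 1: Ingredients of the two proofs.*

| Ingredient | Anonymous (2027) | This paper |
|---|---|---|
| Residuals tracked | Stochastic and exact | Exact only |
| Projection facts | Optimality and nonexpansiveness | Optimality only |
| Private block | Descent, then conversion in expectation | One deterministic inequality |
| Shared error | Whole round, with a $\sqrt{V_t}$ cross term and Jensen over rounds | Mean and variance at one local step |
| Private noise assumption | Centered, bounded second moment | Bounded second moment |

The original proof is an outline that displays its one-round inequality without the calculation behind it. Summing that inequality gives coefficient $8$ on the initial gap for the stochastic residual. The usual conversion $\|G\|^2\le2\|p\|^2+2\|G-p\|^2$ would raise this to $16$, so the stated constant requires sharper estimates than those displayed. Our proof has no conversion step and is written out in full.

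## 5 Conclusion

The FedPHM stationarity theorem follows from an estimate at one local step. The shared block needs a mean and a variance, and the private block needs Lemma 1. The Kronecker structure enters only through the operator bound $n\tau$. Like the original theorem, our result concerns equal client weights and bounded local directions. Sample-weighted aggregation would require a separate analysis.

## AI Use Statement

This paper was written by an AI model. Its proofs have not been machine-checked.

## A Proof of the Stationarity Theorem

### A.1 Assumptions and Notation

Let $\mathbb E_t$ condition on all rounds before $t$. Let $\mathbb E_{t,e}$ also condition on the first $e$ minibatches of all $K$ virtual paths, but not on $\mathcal K_t$. Under $\mathbb E_{t,e}$, every state $z_{k,e}$ is fixed. We assume the following.

**(A1)** The objective satisfies $\Phi\ge\Phi_\star$ on feasible states. For feasible $z=(S,A_k)$ and $z'=(S',A_k')$,

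$$
F_k(z')\le F_k(z)+\langle\nabla F_k(z),z'-z\rangle+\tfrac{L_S}2\|S'-S\|^2+\tfrac{L_A}2\|A'_k-A_k\|^2 .
$$

**(A2)** Clients draw their minibatches independently. Under $\mathbb E_{t,e}$, the vector $g_{k,e}$ has mean $\nabla_SF_k(z_{k,e})$ and variance at most $\sigma_S^2/B$. Also, $\mathbb E_{t,e}\|h_{k,e}-\nabla_AF_k(z_{k,e})\|^2\le\nu_A$.

**(A3)** The gradient $\nabla F_k$ is $L_{\rm path}$-Lipschitz along each local path, and $\mathbb E_t\|(g_{k,e},p_{k,e})\|^2\le G_{\rm dir}^2$.

**(A4)** The map $\nabla_SF_k(S;\cdot)$ is $L_{SA}$-Lipschitz on $\mathcal C$.

These are the original conditions, except that $h_{k,e}$ may be biased. Independence across clients is implicit there in the term $\sigma_S^2/(MB)$. A moment bound on the unprojected direction $(g_{k,e},h_{k,e})$ implies the one in (A3), because (2) with $w=0$ gives $\|p_{k,e}\|\le\|h_{k,e}\|$.

Let $\bar A^t=\operatorname{avg}_kA_k^t$, and let $J$ be the linear map $S\mapsto\sum_i\bar A_i^t\otimes S_i$. Put $w_k=\nabla f_k(JS^t)$ and $\bar w=\operatorname{avg}_kw_k$. The quantities in the bound are

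$$
\Delta_{A,t}^2=\operatorname{avg}_k\|A_k^t-\bar A^t\|^2,\qquad
\zeta_{W,t}^2=\operatorname{avg}_k\|w_k-\bar w\|^2,\qquad
\rho=\frac{K-M}{M(K-1)}\le1,
$$

$$
V_t=\frac{\sigma_S^2}{MB}+\rho\,(L_{SA}\Delta_{A,t}+n\tau\zeta_{W,t})^2,\qquad
\overline V=\frac1T\sum_{t=0}^{T-1}\mathbb E[V_t],\qquad
c_E=\operatorname{avg}_e e^2 .
$$

If $K=1$, set $\rho=0$; the client-sampling terms below then vanish.

### A.2 Drift and Sampling Variance at One Local Step

Fix $t$ and $e$. Define

$$
u_e=\frac1M\sum_{k\in\mathcal K_t}g_{k,e},\qquad x_k=\nabla_SF_k(z_{k,e}),\qquad m=\operatorname{avg}_kx_k=\mathbb E_{t,e}[u_e].
$$

Let $\delta_S^2=\operatorname{avg}_k\|\nabla_SF_k(z_{k,e})-\nabla_SF_k(z_{k,0})\|^2$, and define $\delta_A^2$ in the same way with $\nabla_A$. The displacement $z_{k,e}-z_{k,0}$ is a sum of $e$ steps, so (A3) and Cauchy–Schwarz give

$$
\mathbb E_t[\delta_S^2+\delta_A^2]\le L_{\rm path}^2e^2\eta^2G_{\rm dir}^2. \tag{3}
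$$

A client is selected with probability $q$, and a pair with probability $q\frac{M-1}{K-1}$. Expanding the square, and using (A2) and $\sum_k(x_k-m)=0$, gives

$$
\begin{aligned}
\mathbb E_{t,e}\|u_e-m\|^2
&=\frac q{M^2}\Big[\sum_k\mathbb E_{t,e}\|g_{k,e}-m\|^2+\frac{M-1}{K-1}\sum_{j\ne k}\langle x_j-m,x_k-m\rangle\Big]\\
&\le\frac{\sigma_S^2}{MB}+\rho\operatorname{avg}_k\|x_k-m\|^2 .
\end{aligned}
$$

The last average cannot decrease if we replace the mean $m$ by $J^*\bar w$. The chain rule gives $\nabla_SF_k(S^t;\bar A^t)=J^*w_k$, so

$$
x_k-J^*\bar w=\big[x_k-\nabla_SF_k(S^t;A_k^t)\big]+\big[\nabla_SF_k(S^t;A_k^t)-\nabla_SF_k(S^t;\bar A^t)\big]+J^*(w_k-\bar w).
$$

The three terms have root mean squares over $k$ at most $\delta_S$, $L_{SA}\Delta_{A,t}$, and $n\tau\zeta_{W,t}$. The second bound is (A4). The third holds because $\bar A^t\in\mathcal C$ implies

$$
\|JS\|\le\sum_i\|\bar A_i^t\|\,\|S_i\|\le\sqrt n\,\tau\sum_i\|S_i\|\le n\tau\|S\| .
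$$

The triangle inequality and $\rho\le1$ now yield

$$
\mathbb E_{t,e}\|u_e-m\|^2\le\frac{\sigma_S^2}{MB}+\rho\,(\delta_S+L_{SA}\Delta_{A,t}+n\tau\zeta_{W,t})^2\le2V_t+2\delta_S^2. \tag{4}
$$

### A.3 Stationarity with $E$ Local Steps

**Theorem 1.** *Assume (A1)–(A4) and $0<\eta\le\min\{1/(L_SE),\,1/(L_AE)\}$. Then, for every $T\ge1$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E[\mathcal R_t^{(E)}]\le
\frac{4(\Phi^0-\Phi_\star)}{qE\eta T}
+\frac{4L_SE\eta}{q}\,\overline V
+\frac{6L_{\rm path}^2c_E\eta^2G_{\rm dir}^2}{q}
+4\nu_A . \tag{5}
$$

*Proof.* Put $\lambda=L_SE\eta\le1$, $s=\nabla_S\Phi(S^t,A^t)$, and $b_k=\nabla_AF_k(z_{k,0})$. During the round, the shared state moves by $-E\eta\operatorname{avg}_eu_e$, and each selected private state moves by $-E\eta\operatorname{avg}_ep_{k,e}$. By (A1), convexity of $\|\cdot\|^2$, and $L_AE\eta\le1$,

$$
\frac{2(\Phi^{t+1}-\Phi^t)}{E\eta}\le\operatorname{avg}_e\Big[\underbrace{\lambda\|u_e\|^2-2\langle s,u_e\rangle}_{X_e}+\underbrace{\frac1K\sum_{k\in\mathcal K_t}\big(\|p_{k,e}\|^2-2\langle b_k,p_{k,e}\rangle\big)}_{Y_e}\Big]. \tag{6}
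$$

It remains to bound one summand. For the shared term, separate mean and variance, and use $\lambda\le1$, $\|m-s\|\le\delta_S$, and (4):

$$
\mathbb E_{t,e}[X_e]\le-\|s\|^2+\|m-s\|^2+\lambda\,\mathbb E_{t,e}\|u_e-m\|^2\le-\|s\|^2+2\lambda V_t+3\delta_S^2 .
$$

For the private term, apply Lemma 1 to $P_{k,e}$ with $h=h_{k,e}$, $a=\nabla_AF_k(z_{k,e})$, and $b=b_k$. Since $\|h-b\|^2\le2\|h-a\|^2+2\|a-b\|^2$, and each client is selected with probability $q$ independently of its path,

$$
\mathbb E_{t,e}[Y_e]\le q\Big(-\tfrac12\operatorname{avg}_k\|G_{k,e}\|^2+2\nu_A+3\delta_A^2\Big).
$$

Take $\mathbb E_t$ in (6) and insert these two bounds. By (1), (3), and $q\le1$,

$$
\frac{2(\mathbb E_t[\Phi^{t+1}]-\Phi^t)}{E\eta}\le-\frac q2\,\mathbb E_t[\mathcal R_t^{(E)}]+2\lambda V_t+3L_{\rm path}^2c_E\eta^2G_{\rm dir}^2+2q\nu_A .
$$

We may assume $\overline V<\infty$. This inequality and $\Phi\ge\Phi_\star$ then show inductively that $\Phi^0,\dots,\Phi^T$ are integrable. Take expectations, telescope over $t$, and divide by $qT/2$ to obtain (5). $\square$

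The original theorem assumes $\eta\le\min\{1/(L_SE),1/(2L_AE)\}$ and asserts (5) with constants $8,8,12,10$. It therefore follows from Theorem 1 for every $E$, every participation level, and every admissible step size. When $E=1$, the drift term vanishes. When $E$ is fixed and $\overline V$ stays bounded, the choice $\eta=\Theta(T^{-1/2})$ gives the rate $O(T^{-1/2})+O(\nu_A)$.
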